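\documentclass[a4paper,11pt,abstract=on]{scrartcl}

\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}

\title{Stochastic Rayleigh--Ritz Ascent: A Short Proof of Global Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bresch and Melnyk proved that the adjoint-free random-plane iteration converges linearly in expectation when the leading eigenvalue is simple. Their proof joins a local gradient-domination estimate to a tail bound for an entrance time. We show that one inequality suffices: from any point of the sphere, a step multiplies the error by at most $\min\{1,\xi\Delta/\delta\}$, where $\delta$ is the spectral gap, $\Delta$ is the spectral width and $\xi$ has a fixed Beta distribution. The resulting one-step contraction factor is optimal. A brief additional argument recovers all the explicit constants of their main theorem.
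\end{abstract}

\noindent\textbf{AMS Classification:} 65F35, 15A60, 68W20

\noindent\textbf{Keywords:} Operator norm, stochastic Rayleigh--Ritz, zeroth-order method, Beta distribution, linear rate

\section{Introduction}

The squared operator norm of a matrix $A$ is the optimal value of
\begin{equation}\label{eq:prob}
    \max_{\|v\|=1}\|Av\|^2 .
\end{equation}
The power method \cite{KW92} solves this problem by applying $A$ and $A^*$ in turn. In computed tomography and other settings where $A$ is given by a program, a matching program for $A^*$ is often missing. One then needs methods that only evaluate $A$; see \cite{BLSW26a,HHT26} for background.

Bresch, Lorenz, Schneppe and Winkler \cite{BLSW26a} introduced such a method, which repeatedly solves \eqref{eq:prob} on a random plane through the current iterate. They proved almost sure convergence from the observation that each step has a fixed chance of landing near a maximizer. Variants for the adjoint mismatch and for generalized Rayleigh quotients followed in \cite{BLSW26b,BMSS25,B26}. The first linear rate is due to Bresch and Melnyk \cite{BM26}, and we know of no other proof of their theorem.

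For strongly convex objectives, exact line search in random directions contracts the expected error at every step, as shown by Stich, M\"uller and G\"artner \cite{SMG13}. The usual proof bounds the gradient from below in terms of the error. For \eqref{eq:prob}, such bounds hold near the maximizers \cite{ADVA21} but fail at the other eigenvectors of $A^*A$. The analysis in \cite{BM26} therefore has two phases. It derives a contraction near the maximizers from an ascent lemma and a residual bound, estimates the time needed to arrive there, and decomposes the expected error according to that time.

We observe that the expected error contracts at every point, including the saddle points, and that no gradient is needed to see this. Enlarging the line through the iterate to the random plane multiplies the squared distance to the leading eigenvector by a random factor whose law does not depend on the iterate. Under a spectral gap, the error is comparable to this squared distance, and the theorem follows.

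Sec.~\ref{sec:prelim} fixes the notation and Sec.~\ref{sec:main} states the result. Sec.~\ref{sec:global} proves global linear convergence. Sec.~\ref{sec:constants} derives the particular constants of \cite{BM26}. No result of the cited papers is used in the proofs.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Algorithm.}
Let $A\in\RR^{m\times d}$ with $d\ge3$, and let $v^0\in\sphere^{d-1}$. Given $v^k$, draw $x^k$ uniformly from the unit vectors of the tangent space $T_{v^k}\coloneqq\{v^k\}^\perp$ and set
\begin{equation}\label{eq:plane}
    v^{k+1}\in\argmax_{\substack{z\in\operatorname{span}\{v^k,x^k\}\\ \|z\|=1}}\|Az\|^2 .
\end{equation}
Ties are broken by a fixed measurable rule. We never need a formula for the maximizer.

\paragraph{Errors.}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A^*A$, with orthonormal eigenvectors $u_1,\dots,u_d$. For a unit vector $z$, put $\varepsilon(z)\coloneqq\lambda_1-\|Az\|^2$. The spectral error and the residual of the iterates are
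\[
    \varepsilon_k\coloneqq\varepsilon(v^k),
    \qquad
    r^k\coloneqq A^*Av^k-\|Av^k\|^2v^k .
\]
Since $v^k$ is admissible in \eqref{eq:plane}, we have $\varepsilon_{k+1}\le\varepsilon_k$.

\paragraph{Distributions.}
The iterates form a Markov chain, and $\EE_v$ denotes the expectation when $v^0=v$. In \cite{BM26} the initial vector is uniform on the sphere. Here it may have any law.

Let $x$ be a uniform unit vector in $T_v$ and let $w\in T_v$ be a fixed unit vector. Writing $x$ as a normalized standard Gaussian vector $g\in\RR^{d-1}$ shows that $1-\scp{w}{x}^2$ has the law of
\begin{equation}\label{eq:beta}
    \xi\coloneqq\frac{g_2^2+\dots+g_{d-1}^2}{g_1^2+\dots+g_{d-1}^2}
    \sim\operatorname{Beta}\Bigl(\frac{d-2}{2},\frac12\Bigr),
\end{equation}
whatever $v$ and $w$ are. We write $F(t)\coloneqq\PP(\xi\le t)=\mathrm I_t(\frac{d-2}{2},\frac12)$ for its distribution function.

\subsection{Main Contributions}\label{sec:main}

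Throughout, we assume that $\lambda_1$ is simple and set
\[
    \delta\coloneqq\lambda_1-\lambda_2>0,
    \qquad
    \Delta\coloneqq\lambda_1-\lambda_d,
    \qquad
    \gamma\coloneqq\delta/\Delta\in(0,1].
\]
The constants of \cite{BM26} depend on a free parameter $\eta\in(0,1)$ through
\begin{equation}\label{eq:qp}
    q\coloneqq1-\frac{(1-\eta)\gamma}{d-1},
    \qquad
    p\coloneqq F(\eta\gamma)\ge\frac{(\eta\gamma)^{(d-2)/2}}{2\sqrt{\pi d}},
\end{equation}
where the inequality follows from Lem.~\ref{lem:beta} below. Both numbers lie in $(0,1)$, and so do
\[
    \varrho_1\coloneqq\exp\Bigl(\frac{\log(1-p)\log q}{\log(1-p)+\log q}\Bigr),
    \qquad
    \varrho_2\coloneqq\max\{q,1-p\}.
\]

\begin{theorem}[Main Theorem]\label{thm:main}
For every law of $v^0$ and all $k\ge0$, the iteration \eqref{eq:plane} satisfies
\begin{equation}\label{eq:main}
    \EE[\varepsilon_k]\le C\varrho^k,
    \qquad
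    \EE\bigl[\|r^k\|^2\bigr]\le C\Delta\varrho^k,
    \qquad
    \EE\Bigl[\min_{s\in\{-1,1\}}\|v^k-su_1\|^2\Bigr]\le\frac{2C}{\delta}\varrho^k
\end{equation}
with
\begin{equation}\label{eq:rho0}
    C=\Delta,
    \qquad
    \varrho=\varrho_0\coloneqq\EE\bigl[\min\{1,\xi/\gamma\}\bigr]
    \le1-d^{-3/2}\gamma^{(d-2)/2}.
\end{equation}
For every $\eta\in(0,1)$, the bounds \eqref{eq:main} also hold with each of the following pairs:
\begin{enumerate}[(a)]
    \item $C=\Delta+\eta\delta q^{-1}$ and $\varrho=\varrho_1$;
    \item $C=\Delta+\eta\delta\bigl(1+\frac{1}{|1-q-p|}\bigr)$ and $\varrho=\varrho_2$, if $q\ne1-p$;
    \item $C=\Delta+\eta\delta+\frac{\eta\delta}{e\beta\varrho_2\log(1/\varrho_2)}$ and $\varrho=\varrho_2^{1-\beta}$, if $q=1-p$ and $\beta\in(0,1)$.
\end{enumerate}
\end{theorem}

The pairs (a)--(c) are those of \cite[Thm.~2.7 and~2.8]{BM26}, so Thm.~\ref{thm:main} contains the main theorem \cite[Thm.~1.2]{BM26} with its exact constants. The new pair \eqref{eq:rho0} has no free parameter. It is at least as good as (a)--(c) whenever $\eta\le(2/d)^{2/(d-2)}$, see Rem.~\ref{rem:compare}. We include (a)--(c) because they can give a better rate for larger $\eta$.

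\section{Linear Convergence under a Spectral Gap}

Let $M\coloneqq\lambda_1I_d-A^*A$, so that $\varepsilon(z)=\scp{z}{Mz}$. We have $Mu_1=0$, and the remaining eigenvalues of $M$ lie in $[\delta,\Delta]$. Hence
\begin{equation}\label{eq:sandwich}
    \delta\bigl(1-\scp{z}{u_1}^2\bigr)\le\varepsilon(z)\le\Delta\bigl(1-\scp{z}{u_1}^2\bigr),
    \qquad z\in\sphere^{d-1}.
\end{equation}
These inequalities are the classical starting point of a priori bounds for the Rayleigh--Ritz method, cf.~\cite{Par98,SES03}.

\subsection{Ascent Bound and Global Contraction}\label{sec:global}

We apply the upper bound in \eqref{eq:sandwich} after the step and the lower bound before it.

\begin{lemma}\label{lem:step}
Let $v^0=v\in\sphere^{d-1}$ and $\alpha\coloneqq\scp{v}{u_1}$. There is a random variable $\xi_0$ with the law of $\xi$ such that
\begin{equation}\label{eq:step}
    \varepsilon_1\le\Delta(1-\alpha^2)\,\xi_0\le\frac{\xi_0}{\gamma}\,\varepsilon_0 .
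\end{equation}
\end{lemma}

\begin{proof}
Write $u_1=\alpha v+\sqrt{1-\alpha^2}\,w$ with a unit vector $w\in T_v$, and put $\xi_0\coloneqq1-\scp{w}{x^0}^2$. By \eqref{eq:beta}, it has the law of $\xi$. Let $z$ be a unit vector in $\operatorname{span}\{v,x^0\}$ of which the orthogonal projection of $u_1$ onto this plane is a multiple. Then
\[
    1-\scp{z}{u_1}^2=1-\scp{v}{u_1}^2-\scp{x^0}{u_1}^2=(1-\alpha^2)\,\xi_0 .
\]
Since $\varepsilon_1\le\varepsilon(z)$ by \eqref{eq:plane}, both inequalities follow from \eqref{eq:sandwich}.
\end{proof}

The vector $z$ and the identity above also occur in \cite[proof of Prop.~2.5]{BM26}. There the factor $1-\alpha^2$ is bounded by one, which yields an entrance probability. Keeping this factor yields a contraction.

\begin{theorem}\label{thm:global}
We have $\EE_v[\varepsilon_1]\le\varrho_0\,\varepsilon(v)$ for all $v\in\sphere^{d-1}$. Consequently, $\EE[\varepsilon_k]\le\Delta\varrho_0^k$.
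\end{theorem}

\begin{proof}
Lem.~\ref{lem:step} and $\varepsilon_1\le\varepsilon_0$ give $\varepsilon_1\le\min\{1,\xi_0/\gamma\}\,\varepsilon_0$. Take expectations, iterate by the Markov property, and use $\varepsilon_0\le\Delta$.
\end{proof}

Note that $\varrho_0<1$, because $\xi<\gamma$ has positive probability. The other two errors are controlled by $\varepsilon_k$, as in \cite[Cor.~2.9]{BM26}.

\begin{corollary}\label{cor:errors}
For any pair $(C,\varrho)$, the first bound in \eqref{eq:main} implies the other two. In particular, all three hold for $(\Delta,\varrho_0)$.
\end{corollary}

\begin{proof}
From $r^k=\varepsilon_kv^k-Mv^k$ and $M^2\preceq\Delta M$ we get $\|r^k\|^2=\|Mv^k\|^2-\varepsilon_k^2\le\Delta\varepsilon_k$. By \eqref{eq:sandwich},
\[
    \min_{s\in\{-1,1\}}\|v^k-su_1\|^2
    =2\bigl(1-|\scp{v^k}{u_1}|\bigr)
    \le2\bigl(1-\scp{v^k}{u_1}^2\bigr)
    \le\frac{2\varepsilon_k}{\delta}.
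    \qedhere
\]
\end{proof}

This completes the proof of global linear convergence. The closed-form estimates in \eqref{eq:qp} and \eqref{eq:rho0} concern only the Beta distribution.

\begin{lemma}\label{lem:beta}
Let $a\coloneqq(d-2)/2$. Then $F(t)\ge\sqrt{2/(\pi(d-1))}\;t^a$ for $t\in[0,1]$, and
\begin{equation}\label{eq:average}
    1-\varrho_0=\int_0^1F(\eta\gamma)\,\dd\eta\ge d^{-3/2}\gamma^a .
\end{equation}
\end{lemma}

\begin{proof}
The density of $\xi$ is $c\,t^{a-1}(1-t)^{-1/2}$ with $c=\Gamma(a+\frac12)/(\sqrt\pi\,\Gamma(a))$, so $F(t)\ge ct^a/a$. Log-convexity of $\Gamma$ gives $\Gamma(a+1)^2\le(a+\frac12)\Gamma(a+\frac12)^2$, that is, $c/a\ge\sqrt{2/(\pi(d-1))}$. The equality in \eqref{eq:average} is the tail formula for $\EE[\max\{0,1-\xi/\gamma\}]$, and the inequality follows from $\int_0^1\eta^a\,\dd\eta=2/d$.
\end{proof}

\begin{example}\label{ex:sharp}
The one-step factor $\varrho_0$ cannot be improved for any $d$, $\delta$ and $\Delta$. Let $\lambda_3=\dots=\lambda_d$ and $v^0=u_2$. Then $w=u_1$, and the matrix of the form $\scp{\cdot}{M\cdot}$ in the basis $v^0,x^0$ is $\operatorname{diag}(\delta,\Delta\xi_0)$. Hence $\varepsilon_1=\min\{1,\xi_0/\gamma\}\,\varepsilon_0$.

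In this example the iterate stays at $\pm u_2$ with probability $1-F(\gamma)$ in each step, so $\EE_{u_2}[\varepsilon_k]\ge\delta(1-F(\gamma))^k$. For fixed $\gamma<1$, the number $F(\gamma)$ is exponentially small in $d$. Every rate that is valid for all initial vectors must therefore deteriorate exponentially with the dimension.
\end{example}

\subsection{Rates with a Neighborhood Parameter}\label{sec:constants}

It remains to obtain the pairs (a)--(c). They are defined through the neighborhood $\{\varepsilon\le\eta\delta\}$, so here we distinguish, as \cite{BM26} does, between points inside and outside it. The local factor $q$ of \cite[Thm.~2.3]{BM26} again comes from \eqref{eq:sandwich} and a trial vector aimed at $u_1$. Trial steps towards the optimizer are used in the convex setting in \cite[Cor.~4.4 and Thm.~5.2]{SMG13}.

\begin{lemma}\label{lem:local}
For $v\in\sphere^{d-1}$ and $\alpha\coloneqq\scp{v}{u_1}$, we have
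\[
    \EE_v[\varepsilon_1]\le\Bigl(1-\frac{\gamma\alpha^2}{d-1}\Bigr)\varepsilon(v).
\]
\end{lemma}

\begin{proof}
Let $x\coloneqq x^0$, $\tau\coloneqq\gamma\alpha\scp{u_1}{x}$ and $z\coloneqq v+\tau x$. Since $\|z\|\ge1$ and $0\preceq M\preceq\Delta I_d$,
\[
    \varepsilon_1\le\scp{z}{Mz}\le\varepsilon(v)+2\tau\scp{Mv}{x}+\Delta\tau^2 .
\]
Rotational symmetry gives $\EE_v[xx^*]=(I_d-vv^*)/(d-1)$. With $Mu_1=0$ and \eqref{eq:sandwich}, we obtain
\[
    \EE_v\bigl[\tau\scp{Mv}{x}\bigr]=-\frac{\gamma\alpha^2}{d-1}\,\varepsilon(v),
    \qquad
    \EE_v\bigl[\Delta\tau^2\bigr]=\frac{\gamma\alpha^2}{d-1}\,\delta(1-\alpha^2)\le\frac{\gamma\alpha^2}{d-1}\,\varepsilon(v).
    \qedhere
\]
\end{proof}

Conditioning on the first step now replaces the entrance time.

\begin{theorem}\label{thm:constants}
For $\eta\in(0,1)$ and $k\ge0$,
\begin{equation}\label{eq:sum}
    \EE[\varepsilon_k]\le\Delta(1-p)^k+\eta\delta S_k,
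    \qquad
    S_k\coloneqq\sum_{j=0}^{k-1}p(1-p)^jq^{k-1-j}.
\end{equation}
Consequently, $\EE[\varepsilon_k]\le C\varrho^k$ for each of the pairs (a)--(c).
\end{theorem}

\begin{proof}
If $\varepsilon(v)\le\eta\delta$, then monotonicity and \eqref{eq:sandwich} give $\scp{v^j}{u_1}^2\ge1-\eta$ for all $j$, so $\EE_v[\varepsilon_k]\le\eta\delta q^k$ by Lem.~\ref{lem:local}. For arbitrary $v$, the event $\{\xi_0\le\eta\gamma\}$ has probability $p$ and implies $\varepsilon_1\le\eta\delta$ by \eqref{eq:step}. By the Markov property at time one, $f_k\coloneqq\sup_v\EE_v[\varepsilon_k]$ thus satisfies
\[
    f_{k+1}\le(1-p)f_k+p\,\eta\delta q^k,
    \qquad f_0=\Delta .
\]
Induction gives \eqref{eq:sum}. The three pairs come from estimating $S_k$.

(a) Let $\theta\coloneqq\log q/(\log(1-p)+\log q)\in(0,1)$, so that $\varrho_1=(1-p)^\theta=q^{1-\theta}$. The terms of $S_k$ with $j<\theta k$ sum to at most $q^{(1-\theta)k-1}=q^{-1}\varrho_1^k$. The others sum to at most $\sum_{\theta k\le j<k}p(1-p)^j\le\varrho_1^k-(1-p)^k$. Hence
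\[
    \EE[\varepsilon_k]\le(\Delta-\eta\delta)(1-p)^k+\eta\delta(1+q^{-1})\varrho_1^k\le(\Delta+\eta\delta q^{-1})\varrho_1^k .
\]

(b) The sum is geometric, and $S_k=p\,\frac{(1-p)^k-q^k}{1-p-q}\le\frac{\varrho_2^k}{|1-q-p|}$.

(c) Here $S_k=pk\varrho_2^{k-1}$, and $te^{-t}\le1/e$ gives $k\varrho_2^{\beta k}\le1/(e\beta\log(1/\varrho_2))$.
\end{proof}

Together with Cor.~\ref{cor:errors}, this finishes the proof of Thm.~\ref{thm:main}.

\begin{remark}\label{rem:compare}
For many values of $\eta$, this subsection is not needed. With $a=(d-2)/2$, the function $\psi(y)\coloneqq F(\gamma y^{1/a})$ is convex on $[0,1]$, since its derivative is a positive multiple of $(1-\gamma y^{1/a})^{-1/2}$. By \eqref{eq:average} and Jensen's inequality,
\[
    1-\varrho_0=\int_0^1\psi(t^a)\,\dd t\ge\psi(2/d)=F(\eta_d\gamma),
    \qquad
    \eta_d\coloneqq(2/d)^{2/(d-2)} .
\]
For $\eta\le\eta_d$ we thus have $\varrho_0\le1-p\le\min\{\varrho_1,\varrho_2\}$, and Thm.~\ref{thm:global} alone implies (a)--(c). The threshold $\eta_d$ equals $4/9$ for $d=3$, is at least $1/2$ for $d\ge4$, and tends to one as $d\to\infty$.
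\end{remark}

\section{Conclusions}

Global linear convergence of the random-plane iteration follows from comparing each step with the projection of the leading eigenvector onto the sampled plane. The argument works for every initial vector and gives the optimal one-step factor. One more trial vector and a scalar recursion give the constants of Bresch and Melnyk.

Like theirs, our global rates deteriorate exponentially with the dimension when $\delta/\Delta<1$ is fixed. Ex.~\ref{ex:sharp} shows that this is unavoidable for arbitrary initial vectors. It does not rule out the much faster convergence from a uniform initial vector observed in \cite[Sec.~3]{BM26}, and we leave that question open.

\end{document}
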